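\documentclass[oribibl]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\w}{\omega}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\textit{NP}}
\newcommand{\coNP}{\textit{coNP}}

\title{The Complexity of Campaigning\\ to a Mixed Electorate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In Dean and Parikh's model of campaigning, a candidate should say nothing to optimists and everything to pessimists. We ask what the candidate should say when both are listening. Suppose there are $n$ issues, and opinions are independent across issues within each of the two groups. We prove that announcing one linear inequality, a \emph{budget}, comes within $2\sqrt n$ of the best average utility of any set of statements, on a scale from $-n$ to $n$. For $m$ such groups, or for $m$ individually listed optimistic, pessimistic, and expected-value voters, we approximate the optimum in polynomial time with additive error $O(\sqrt{n\log 2m})$. Estimating it within a small enough constant multiple of this error is \NP-hard. Finally, we find the exact limiting optimum per issue for one group of each of the three classes, when opinions within groups are independent and identically distributed across issues and satisfy an affine condition. It is approached by announcing quotas and parity checks.
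\end{abstract}

\section{Introduction}

Candidates often commit to a total without committing to its parts. They promise to keep most of the party's pledges, or to stay within a spending limit, and decline to say which items will survive. Is this a good strategy, or would some more intricate form of vagueness do much better? The model of Dean and Parikh \cite{DP} makes the question precise. A candidate announces propositional formulas about $n$ issues, and each voter judges them by the best, the worst, or the average of the worlds they leave possible. These voters are called optimistic, pessimistic, and expected-value voters.

If all voters belong to one class, the expressive power of logic is of no use in maximizing total utility. Silence is optimal for optimists, and a single world is optimal for the other two classes \cite{DP}. Siler, Miles, and Goldsmith \cite{SMG} find that world in linear time. For a mixture of optimists and pessimists, they show that meeting enough individual utility thresholds is \NP-complete. We know of no earlier study of the \emph{total} utility of a mixed electorate, where the candidate has a real choice among the $2^{2^n}-1$ nonempty sets of worlds.

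The closest ideas come from economics. Jackson and Sonnenschein \cite{JS} use quotas to link many independent decisions, and Frankel \cite{Frankel} shows that half-space restrictions perform well when many decisions are delegated to a biased agent; see also Kleiner \cite{Kleiner}. We borrow their idea that a constraint on a total rarely hinders someone whose preferences are independent across issues. Our objective is different, since one set of worlds is searched by some voters for its best element and by others for its worst. We show that, under independence, no set of worlds resolves this conflict much better than a half-space.

Section~\ref{sec:prelims} defines \emph{blocs}: groups of voters of one class whose opinions are independent across issues. Section~\ref{sec:upper} shows that for one optimistic and one pessimistic bloc, a single budget is within $2\sqrt n$ of optimal per voter. It then obtains error $O(\sqrt{n\log 2m})$ for $m$ optimistic and pessimistic blocs, and for $m$ arbitrary voters of all three classes, listed individually as in \cite{SMG}. Section~\ref{sec:lower} proves a matching hardness result, on instances with $m$ polynomial in $n$. Section~\ref{sec:three} adds an expected-value bloc and derives an exact asymptotic formula, assuming identically distributed issues and an affine relation between the other two blocs. Section~\ref{sec:conclusion} lists open questions.

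\section{Preliminaries}
\label{sec:prelims}

\subsection{Theories, Voters, and Blocs}

A \emph{world} is a vector $\w\in\{-1,1\}^n$, with $1$ meaning true. A \emph{theory} $T$ is a consistent set of propositional formulas, and $|T|$ denotes its number of models. Write
$$h_T(x)=\max\{x\cdot\w:\w\models T\},$$
and let $\bar\w_T$ be the average of the models. A voter with preferences $p\in[-1,1]^n$ has utility $h_T(p)$ if optimistic, $-h_T(-p)$ if pessimistic, and $p\cdot\bar\w_T$ if an expected-value voter.

A \emph{budget} is a statement $a\cdot\w\le b$. A \emph{quota} fixes the number of true variables in some set, and a \emph{parity check} fixes that number modulo 2. With rational coefficients, each can be written as a formula in polynomial time, using standard logarithmic-depth circuits for addition and comparison.

An \emph{electorate} consists of $m$ blocs with shares $\lambda_b\ge0$ summing to 1. All members of a bloc belong to the same class. The preference vector $p$ of a random member has independent, finitely supported coordinates. A single voter is a bloc with constant $p$. In algorithmic statements, all shares, values, and probabilities are rationals given in binary.

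For a bloc $b$, let $X^b=-p$ if $b$ is pessimistic and $X^b=p$ otherwise, and put $F_b(T)=\E\,h_T(X^b)$. The average utility is
$$
U(T)=\sum_{j\text{ opt.}}\lambda_jF_j(T)-\sum_{l\text{ pess.}}\lambda_lF_l(T)+\sum_{e\text{ exp.}}\lambda_e\,\E X^e\cdot\bar\w_T\ \in[-n,n].
$$
Let $\OPT$ be its maximum over all theories, of any length.

\subsection{Ranks and Cutoffs}

Let $Q^b_i:[0,1]\to[-1,1]$ be the nondecreasing quantile function of $X^b_i$. We realize all blocs on one probability space by drawing \emph{ranks} $u_1,\dots,u_n$ independently and uniformly from $[0,1]$ and setting $X^b_i=Q^b_i(u_i)$. Let $B_i$ consist of $0$, $1$, and the jump points of the $m$ functions $Q^b_i$.

For a \emph{cutoff} $c\in[0,1]$, let $s_c(v)=1$ if $v>c$ and $s_c(v)=-1$ otherwise. For $t\in[0,1]^n$, define
$$
\psi^b_i(c)=\int_0^1Q^b_i(v)s_c(v)\,dv\in[-1,1],\qquad \Psi_b(t)=\sum_{i=1}^n\psi^b_i(t_i).
$$

\subsection{Probabilistic Tools}

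Call a function of $n$ independent random variables \emph{tame} if changing one argument changes its value by at most 2. For example, $h_T(X^b)$ is tame. A tame $f$ satisfies $\E e^{s(f-\E f)}\le e^{s^2n/2}$ for all real $s$ \cite{McD}. Consequently its variance is at most $n$, and $\Pr[f\ge\E f+\Delta]\le e^{-\Delta^2/2n}$ for $\Delta\ge0$. Moreover, the expected maximum of $K$ tame functions exceeds their largest mean by at most $\sqrt{2n\ln K}$. In particular,
\begin{equation}\label{eq:union}
\max_kF_b(T_k)\le F_b(T_1\vee\dots\vee T_K)\le\max_kF_b(T_k)+\sqrt{2n\ln K}.
\end{equation}
We also use Cantelli's inequality: a variable of variance $V$ exceeds its mean by $\Delta>0$ or more with probability at most $V/(V+\Delta^2)$.

\section{Complexity of Making a Near-Optimal Theory}
\label{sec:upper}

\subsection{Appealing to Two Blocs}

We first replace an arbitrary theory by cutoffs, and then turn cutoffs into budgets. Writing a monotone choice rule as a mixture of cutoffs is a standard device in mechanism design; see Myerson \cite{Myerson} for the monotonicity argument.

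\begin{lemma}\label{lem:cutoffs}
Given a theory $T$ and a bloc $j$, there are random cutoffs $t_i\in B_i$ such that $\E\Psi_j(t)=F_j(T)$, and $\E\Psi_b(t)\le F_b(T)$ for every bloc $b$.
\end{lemma}

\begin{proof}
For each $x$, fix a model $\w(x)$ of $T$ maximizing $x\cdot\w$. If $x$ and $x'$ differ only in coordinate $i$, adding their two optimality inequalities gives
$$(x'_i-x_i)\big(\w_i(x')-\w_i(x)\big)\ge0.$$
Since the ranks are independent, $g_i(v)=\E[\w_i(X^j)\mid u_i=v]$ is therefore nondecreasing. It takes values in $[-1,1]$ and depends on $v$ only through $Q^j_i(v)$. So $(1+g_i)/2$ agrees almost everywhere on $[0,1]$ with the distribution function of some random $t_i\in B_i$. That is, $g_i(v)=\E s_{t_i}(v)$ for almost all $v$. For every $b$ we get
$$
F_b(T)\ge\E[X^b\cdot\w(X^j)]=\sum_i\int_0^1Q^b_i(v)g_i(v)\,dv=\E\Psi_b(t),
$$
with equality when $b=j$. \qed
\end{proof}

Given $t\in[0,1]^n$ and $\Delta>0$, let $T_t$ be the theory containing, for each pessimistic bloc $l$, the budget
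\begin{equation}\label{eq:budget}
\sum_ia^l_i\w_i\le\sum_ia^l_i(1-2t_i)+\Delta,\qquad\text{where }a^l_i=Q^l_i(t_i).
\end{equation}

\begin{lemma}\label{lem:budget}
Suppose that $\Delta\ge\sqrt{2n\ln 2m}$, or that there is just one pessimistic bloc and $\Delta\ge\sqrt n$. Then $T_t$ is consistent, and for all optimistic $j$ and pessimistic $l$,
$$F_j(T_t)\ge\Psi_j(t)-2\sqrt n,\qquad F_l(T_t)\le\Psi_l(t)+\Delta.$$
\end{lemma}

\begin{proof}
Consider the random world with $\w^*_i=s_{t_i}(u_i)$. We have $\E\w^*_i=1-2t_i$ and $\E[X^b\cdot\w^*]=\Psi_b(t)$. Each $a^l\cdot\w^*$ is tame, so $\w^*\models T_t$ with probability at least $1/2$. This follows from a union bound in the first case and from Cantelli's inequality in the second. In particular, $T_t$ is consistent.

The variable $D=X^j\cdot\w^*-h_{T_t}(X^j)$ is a difference of two tame functions of the ranks, so its standard deviation is at most $2\sqrt n$. Also $D\le0$ whenever $\w^*\models T_t$. Cantelli's inequality for $-D$ gives $\E D\le2\sqrt n$, which is the first bound.

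Since $Q^l_i$ is nondecreasing, $(X^l_i-a^l_i)\w^*_i=|X^l_i-a^l_i|$. Thus every model $\w$ of $T_t$ satisfies
$$
X^l\cdot\w=(X^l-a^l)\cdot\w+a^l\cdot\w\le(X^l-a^l)\cdot\w^*+\E[a^l\cdot\w^*]+\Delta.
$$
Maximizing over $\w$ and taking expectations gives the second bound. \qed
\end{proof}

\begin{theorem}\label{thm:two}
Given an electorate of one optimistic bloc $o$ and one pessimistic bloc $p$, with shares $\alpha$ and $\beta$, let
$$V=\sum_{i=1}^n\max_{c\in B_i}\big(\alpha\psi^o_i(c)-\beta\psi^p_i(c)\big).$$
A candidate can construct in polynomial time a theory $T$ consisting of a single budget such that
$$V-2\sqrt n\le U(T)\le\OPT\le V.$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cutoffs} with $j=o$, every theory has utility at most $\E[\alpha\Psi_o(t)-\beta\Psi_p(t)]\le V$ for some random cutoffs $t$. Now choose each $t_i$ to attain the maximum in $V$, and let $\Delta=\lceil\sqrt n\rceil$. Lemma~\ref{lem:budget} gives $U(T_t)\ge V-2\alpha\sqrt n-\beta\Delta\ge V-2\sqrt n$. \qed
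\end{proof}

For example, suppose that three quarters of the voters are optimists, and that in both blocs each preference is $1$ with probability $3/4$ and $-1$ otherwise. Staying silent on an issue earns $1/2$, and so does taking the popular side. Hence conjunctions of literals earn at most $n/2$. But $V=3n/4$, attained at cutoff $1/4$. Up to the slack $\Delta$, the budget says, ``I will take the popular side on at least three quarters of the issues.''

\subsection{Appealing to Many Blocs}

With more blocs, a disjunction of lists of budgets suffices.

\begin{theorem}\label{thm:many}
Given an electorate of $m$ optimistic and pessimistic blocs, a candidate can compute in deterministic polynomial time a number $\Lambda$ and a theory $T$ such that
\begin{equation}\label{eq:guarantee}
\Lambda-O\big(\sqrt{n\log 2m}\big)\le U(T)\le\OPT\le\Lambda.
\end{equation}
\end{theorem}

\begin{proof}
If there is no optimistic bloc, the single world that follows the signs of the average preferences is optimal \cite{SMG}, and we let $\Lambda$ be its utility. Otherwise, we form a linear program. Its variables are a number $y_l$ for each pessimistic $l$, and a probability distribution $\pi^j_i$ on $B_i$ for each optimistic $j$ and each issue $i$. Put $L^j_b=\sum_i\sum_{c\in B_i}\pi^j_i(c)\psi^b_i(c)$. The program is
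$$
\text{maximize }\sum_j\lambda_jL^j_j-\sum_l\lambda_ly_l\quad\text{subject to }L^j_l\le y_l\text{ for all }j,l.
$$
Let $\Lambda$ be its value. For any theory, Lemma~\ref{lem:cutoffs} supplies a feasible solution with $L^j_j=F_j$ and $y_l=F_l$. So $\OPT\le\Lambda$.

Take an optimal solution, and an integer $\Delta$ between $\sqrt{2n\ln4m}$ and twice that value. For each $j$ we find cutoffs $t^j_i\in B_i$ with
\begin{equation}\label{eq:round}
|\Psi_b(t^j)-L^j_b|\le\Delta\quad\text{for all }b,
\end{equation}
by the method of conditional expectations \cite{Raghavan}. If the $t_i$ are drawn independently from the $\pi^j_i$, each $\Psi_b(t)$ is tame. With $s=\Delta/n$, therefore,
$$
\E\sum_b\sum_{\pm}\exp\big(\pm s(\Psi_b(t)-L^j_b)-s\Delta\big)\le2m\,e^{-\Delta^2/2n}\le\tfrac12 .
$$
Each term factors over the issues, so conditional expectations of this sum can be evaluated within $1/(8n)$ in polynomial time. Fix the $t_i$ one at a time, always minimizing the estimate. The final sum is at most $3/4$, which implies \eqref{eq:round}.

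Let $T=\bigvee_jT_{t^j}$. By Lemma~\ref{lem:budget}, \eqref{eq:union}, and \eqref{eq:round}, we have $F_j(T)\ge L^j_j-3\Delta$ and $F_l(T)\le y_l+3\Delta$. Hence $U(T)\ge\Lambda-3\Delta$. \qed
\end{proof}

\subsection{Appealing to Individually Listed Voters}

When the voters are listed individually, no independence assumption remains, and we can include expected-value voters. Vagueness about a few issues makes the worlds meant for them outnumber all the others.

\begin{theorem}\label{thm:listed}
Given $m$ individual voters, each optimistic, pessimistic, or expected-value, a candidate can compute in deterministic polynomial time a number $\Lambda$ and a theory $T$ satisfying \eqref{eq:guarantee}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:many}, we may assume that there are expected-value voters. Merge them into one voter $e$ with their total share and average preferences; this does not change $U$. Run the preceding algorithm as though $e$ were optimistic. That can only raise utilities, so $\OPT\le\Lambda$. Here $B_i=\{0,1\}$, so $\w^j_i=1-2t^j_i$ defines a world with $\Psi_b(t^j)=X^b\cdot\w^j$.

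Let $d=\lceil\log_2(mn)\rceil$. If $d>n$, then $n=O(\log2m)$, and since $\Lambda\le n$, any theory satisfies \eqref{eq:guarantee}. Otherwise let the models of $T$ be the worlds $\w^j$, together with all worlds that agree with $\w^e$ outside the first $d$ issues. At most a $1/n$ fraction of the models lie outside this subcube.

By \eqref{eq:round}, an actual optimist $j$ has utility at least $L^j_j-\Delta$. A pessimist $l$ has at least $-y_l-\Delta-2d$, and $e$ has at least $L^e_e-\Delta-2d-2$. So $U(T)\ge\Lambda-\Delta-2d-2$. Finally, $\log_2m\le n$ gives $d\le1+\log_2n+\sqrt{n\log_2m}$. \qed
\end{proof}

\section{Complexity of Doing Better}
\label{sec:lower}

We now show that the error in Theorems~\ref{thm:many} and~\ref{thm:listed} has the right order, including the logarithm. The result is in the spirit of the $\Omega(\sqrt n)$ hardness of discrepancy due to Charikar, Newman, and Nikolov \cite{CNN}. To gain the logarithm, we use a variant of Sudakov minoration for random signs (compare \cite[Chapter 4]{LT}), which we prove directly.

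\begin{lemma}\label{lem:sudakov}
Let $Z,Z'$ be independent copies of a random vector with finite support $S\subseteq\mathbb R^r$. Let $0<\theta\le1$ and $D>0$, and suppose that $\Pr[\|Z-Z'\|_1<D]\le\frac12e^{-2\theta r}$. Then for uniform $\sigma\in\{-1,1\}^r$,
$$\E\max_{z\in S}\sigma\cdot z\ge\theta D/4.$$
\end{lemma}

\begin{proof}
We construct $\sigma$ jointly with $Z$, one sign at a time. Given the earlier signs $\sigma_{<k}$, let
$$\phi_k(x)=\Pr[Z_k<x\mid\sigma_{<k}]-\Pr[Z_k>x\mid\sigma_{<k}].$$
Given $Z$ and $\sigma_{<k}$, set $\sigma_k=\pm1$ with probability $(1\pm\theta\phi_k(Z_k))/2$. Since $\E[\phi_k(Z_k)\mid\sigma_{<k}]=0$, the vector $\sigma$ is uniform.

For a law on $\mathbb R$ with distribution function $G$ and independent samples $Y,Y'$, let
$$\Gamma=\E|Y-Y'|=2\,\E[Y\operatorname{sign}(Y-Y')]=2\int G(1-G).$$
The middle expression gives $\E[\sigma_kZ_k\mid\sigma_{<k}]=\frac\theta2\Gamma(Z_k\mid\sigma_{<k})$. The last shows that $\Gamma$ is concave in the law, so $\E\,\Gamma(Z_k\mid\sigma_{<k})\ge\E\,\Gamma(Z_k\mid\sigma)$. Summing over $k$,
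$$\E[\sigma\cdot Z]\ge\tfrac\theta2\,\E\|Z-Z''\|_1,$$
where $Z$ and $Z''$ are independent and identically distributed given $\sigma$. By Bayes' rule, conditioning on $\sigma$ multiplies the probability of each $z$ by $\prod_k(1+\theta\sigma_k\phi_k(z_k))\le e^{\theta r}$. Thus $\Pr[\|Z-Z''\|_1<D]\le1/2$, and the claim follows. \qed
\end{proof}

We also need three published results.
\begin{itemize}
\item Consider 3CNF formulas with three distinct variables per clause and five occurrences of each variable. For some $\eta>0$, it is \NP-hard under many-one reductions to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\eta$ fraction of the clauses \cite{Feige}. We call the latter \emph{far from satisfiable}.
\item For every $q$ there is an explicit 8-regular multigraph on $q^2$ vertices whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8<0.9$ \cite[Section 8]{HLW}.
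\item Let $g_1,\dots,g_r$ be a random walk on this graph from a uniform start, and let $f_1,\dots,f_r$ map vertices to $[0,1]$. Then $\sum_kf_k(g_k)$ deviates from its mean by $\xi r$ or more with probability at most $2e^{-\xi^2r/40}$ \cite{Healy}.
\end{itemize}

Since theories are themselves hard to evaluate \cite{SMG}, producing a good theory could be easier than estimating the optimum. We treat both tasks.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ for which the following hold, even for $m$ individual optimists and pessimists of equal share, with $m$ polynomial in $n$. Estimating $\OPT$ within additive error $c\sqrt{n\log_2 2m}$ is \NP-hard. Unless $\NP=\coNP$, no polynomial-time algorithm always outputs a theory whose utility is within this error of $\OPT$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a formula as above with $v$ variables. We may assume that $v$ exceeds any fixed constant.

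\emph{A linear system.} Introduce an unknown for each literal and each clause. For each variable $x$ and each clause $C=\ell_1\vee\ell_2\vee\ell_3$, write
$$d_x+d_{\neg x}-d_*=0,\qquad d_{\ell_1}+d_{\ell_2}+d_{\ell_3}-d_C-2d_*=0.$$
In each equation, $d_*$ stands for a fresh unknown, called its \emph{anchor}. This is a system $Ad=0$ with $M=8v/3$ equations and $N\le3M$ unknowns. The absolute values in each column of $A$ sum to at most 6. We consider only $d\in\{-1,0,1\}^N$. If $\varphi$ is satisfiable, giving the literals their $0/1$ truth values leads to a solution with all anchors equal to 1.

Suppose that $\varphi$ is far from satisfiable. Given $d$, call an equation \emph{bad} if it is violated or its anchor is not 1. Set $x$ true exactly when $d_x=1$. If the equation of $x$ is not bad, then $\{d_x,d_{\neg x}\}=\{0,1\}$. So a clause is satisfied unless its own equation, or that of one of its variables, is bad. Each bad equation accounts for at most five clauses, so at least $\eta v/3=\eta M/8$ equations are bad. With $\kappa=\eta/16$ and $\rho=\sqrt{\kappa M}$, we obtain:
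\begin{equation}\label{eq:sound}
\text{if at most $\kappa M$ anchors differ from 1, then }\|Ad\|_2\ge\rho.
\end{equation}

\emph{The electorate.} Let $r=\lceil\log_2M\rceil$. There are $n=rN$ issues, in $r$ groups, each indexed by the unknowns. Write $\w_{(k)}$ for the part of a world in group $k$. For each $\epsilon\in\{-1,1\}^r$, create an optimist whose preference is $\epsilon_k$ on the anchors of group $k$, for every $k$, and 0 on all other issues.

Take a four-wise independent family of $2^{4r}$ sign vectors in $\{-1,1\}^M$. (Evaluate the polynomials of degree at most 3 over $\mathbb F_{2^r}$ at $M$ points, and keep one bit of each value.) Identify the family with the vertices of the graph above. For every walk $g_1,\dots,g_r$ and every $\sigma\in\{-1,1\}^r$, create a pessimist with negated preferences
$$X=\tfrac16\big(\sigma_1A^{\top}g_1,\dots,\sigma_rA^{\top}g_r\big)\in[-1,1]^n.$$
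There are $2^{8r-3}$ pessimists. Replicate the optimists equally until they are as numerous. Then $m=2^{8r-2}$ and $\sqrt{n\log_2 2m}\le5r\sqrt M$.

An optimist's utility is at most $rM$. Let $S(T)\ge0$ be the optimists' average shortfall from $rM$, and let $W(T)$ be the average of $h_T(X)$ over the pessimists. Thus
$$U(T)=\tfrac12\big(rM-S(T)-W(T)\big).$$
For each fixed walk the vectors $X$ average to zero, so each walk contributes a nonnegative amount to $W(T)$.

\emph{Lower bounds on the optimum.} Let $d$ have all anchors equal to 1, and put $e_i=1-|d_i|$. Consider the theory whose models are $(e+\epsilon_1d,\dots,e+\epsilon_rd)$ for $\epsilon\in\{-1,1\}^r$. It has $S=0$ and
$$W=\tfrac16\sum_k\E|g_k\cdot Ad|\le\tfrac r6\|Ad\|_2.$$
Hence $\OPT=rM/2$ if $\varphi$ is satisfiable. For any $\varphi$, taking $d$ to be zero off the anchors gives
\begin{equation}\label{eq:always}
\OPT\ge rM/2-r\sqrt M/6.
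\end{equation}

\emph{Upper bound on the optimum.} Let $\varphi$ be far from satisfiable. We claim that, for a rational constant $0<\delta\le1$,
\begin{equation}\label{eq:claim}
S(T)\le\kappa M/2\quad\text{implies}\quad W(T)\ge\delta r\sqrt M.
\end{equation}
Let $\w^\epsilon$ be a best model for optimist $\epsilon$. Each anchor with the wrong sign costs that optimist 2. By Markov's inequality, the set $J$ of those $\epsilon$ for which $\w^\epsilon$ has at most $\kappa M/2$ wrong anchors has size at least $2^{r-1}$. For a given walk, define $z^\epsilon\in\mathbb R^r$ by $z^\epsilon_k=g_k\cdot A\w^\epsilon_{(k)}$. Then $h_T(X)\ge\frac16\max_{\epsilon\in J}\sigma\cdot z^\epsilon$.

Suppose that $\epsilon,\epsilon'\in J$ differ at $k$. Then \eqref{eq:sound} applies to $d=\epsilon_k(\w^\epsilon_{(k)}-\w^{\epsilon'}_{(k)})/2$, so $|z^\epsilon_k-z^{\epsilon'}_k|=|g_k\cdot y|$ for a fixed $y$ with $\|y\|_2\ge2\rho$. Four-wise independence gives $\E(g_k\cdot y)^2=\|y\|_2^2$ and $\E(g_k\cdot y)^4\le3\|y\|_2^4$. By the Paley--Zygmund inequality,
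$$\Pr\big[|z^\epsilon_k-z^{\epsilon'}_k|\ge\rho\big]\ge3/16.$$

Now draw $\epsilon,\epsilon'$ uniformly from $J$, independently of each other and of the walk. By Hoeffding's inequality, they differ in fewer than $r/4$ places with probability at most $4e^{-r/8}$. For any other pair, the expected number of $k$ with $|z^\epsilon_k-z^{\epsilon'}_k|\ge\rho$ is at least $3r/64$. The bound for random walks with $\xi=1/64$ therefore yields
$$\Pr\big[\|z^\epsilon-z^{\epsilon'}\|_1<\rho r/32\big]\le6e^{-4\theta r},\qquad\text{where }\theta=\frac1{160\cdot64^2}.$$
For at least half of the walks, the conditional probability of this event is at most $12e^{-4\theta r}$, which is below $\frac12e^{-2\theta r}$ for large $r$. Applying Lemma~\ref{lem:sudakov} to these walks gives $W(T)\ge\frac12\cdot\frac16\cdot\frac\theta4\cdot\frac{\rho r}{32}$. This proves \eqref{eq:claim}.

\emph{The two tasks.} Take $c=\delta/25$, so that the permitted error is at most $\delta r\sqrt M/5$. For large $M$ we have $r\sqrt M\le\kappa M/2$. So if $\varphi$ is far from satisfiable, \eqref{eq:claim} gives $\OPT\le rM/2-\delta r\sqrt M/2$. The gap exceeds twice the permitted error, which proves the first assertion.

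For the second, let $T$ be the output of such an algorithm. If $\varphi$ is satisfiable, then $W(T)\le2\delta r\sqrt M/5$. If $\varphi$ is far from satisfiable, then \eqref{eq:always} gives $S(T)\le r\sqrt M\le\kappa M/2$, and so $W(T)\ge\delta r\sqrt M$. This last inequality has a polynomial-size certificate, consisting of one model of $T$ for each pessimist. Hence unsatisfiability would be in \NP. \qed
\end{proof}

\section{Appealing to Blocs of All Three Classes}
\label{sec:three}

Theorem~\ref{thm:listed} treated expected-value voters as one more optimist, because the few worlds meant for the real optimists were easy to outnumber. An optimistic bloc may need exponentially many worlds. The candidate then wants to please it with as few worlds as possible, which is Shannon's rate-distortion problem. The information bound and the covering argument below are standard in that theory \cite[Chapter 10]{CT}. What we add is the treatment of the other two blocs.

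Consider an optimistic, a pessimistic, and an expected-value bloc with shares $\alpha,\beta,\gamma$. Assume that each bloc has the same preference distribution on every issue, not depending on $n$. Write $Q^o,Q^p,\psi^o,\psi^p$ without the subscript $i$, and let $\mu$ be the mean preference of the expected-value bloc on an issue. The \emph{affine condition} is that
$$Q^p=\nu+\tau Q^o\quad\text{for some real $\nu$ and some }\tau\ge0.$$
It holds if the pessimists are unanimous, and so imposes no restriction when $\beta=0$. It also holds if optimists and pessimists have the same opinion distribution and that distribution is symmetric about its mean.

Let $H$ be the binary entropy function. For a random cutoff $t\in[0,1]$, let
$$R(t)=H(\E t)-\int_0^1H(\Pr[t<v])\,dv.$$
This is the mutual information between a uniform rank $u$, independent of $t$, and the sign $s_t(u)$. Mutual information is convex in the channel, so $R$ is convex in the law of $t$. Define
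$$
V^*=\sup\Big\{\alpha\,\E\psi^o(t)-\beta\max\big(\E\psi^p(t),\E\psi^p(t')\big)+\gamma\mu(1-2\E t')\Big\},
$$
where the supremum is over finitely supported random cutoffs $t,t'$ with $R(t)\le\E H(t')$.

\begin{theorem}\label{thm:three}
Given three blocs with identically distributed issues as above, $\OPT\le nV^*$ for every $n$. Under the affine condition, $\OPT/n\to V^*$. In that case the limit is approached by theories $C\vee T'$, where $C$ consists of one quota and at most $2n$ parity checks, and $T'$ consists of quotas on disjoint sets of issues.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Given $T$, let $\w=\w(X^o)$ and $t_1,\dots,t_n$ be as in the proof of Lemma~\ref{lem:cutoffs}. Let $t$ be $t_i$ for a uniformly random $i$. Then $F_o(T)=n\E\psi^o(t)$ and $F_p(T)\ge n\E\psi^p(t)$. By independence of the ranks and convexity of $R$,
$$\log_2|T|\ge I(u_1,\dots,u_n;\w)\ge\sum_iI(u_i;\w_i)=\sum_iR(t_i)\ge nR(t).$$

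Next, generate a uniformly random model $\w'$ of $T$ one issue at a time. Let $t'_i$ be the conditional probability that $\w'_i=-1$ given the earlier coordinates, and set $\w'_i=s_{t'_i}(u_i)$. Let $t'$ be $t'_i$ for a uniformly random $i$. The chain rule gives $\log_2|T|=n\E H(t')$, so the pair $(t,t')$ is feasible. Since $t'_i$ is independent of $u_i$, we have $F_p(T)\ge\E[X^p\cdot\w']=n\E\psi^p(t')$. The expected-value bloc has utility $n\mu(1-2\E t')$. Hence $U(T)\le nV^*$.

\emph{Lower bound.} Fix a feasible pair $(t,t')$. Replace $t$ by 0 with a small probability, and $t'$ by $1/2$ with the same probability. This changes the objective arbitrarily little and, by convexity of $R$, makes the constraint strict. So assume that $R(t)+2\varepsilon\le\E H(t')$ for some $\varepsilon>0$.

To build $T'$, split the issues into groups, one for each value $c$ of $t'$, of sizes $n_c=n\Pr[t'=c]+O(1)$. Require exactly $\lfloor cn_c\rfloor$ variables of group $c$ to be false. Then $\log_2|T'|=n\E H(t')+o(n)$, and every model has coordinate sum $n(1-2\E t')+O(1)$. For large $n$, every model satisfies the budget \eqref{eq:budget} with cutoff $c$ on group $c$ and $\Delta=\sqrt n$. Lemma~\ref{lem:budget} gives $F_p(T')\le n\E\psi^p(t')+o(n)$.

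To build $C$, start with the set $\Sigma$ of worlds with exactly $\lfloor n\E t\rfloor$ false variables. Let $\xi=Q^o(u)$ and $\zeta=s_t(u)$ for a uniform rank $u$, and put $f=\E[\xi\zeta]=\E\psi^o(t)$. Call an outcome $x$ of $X^o$ \emph{typical} if each value occurs in it with frequency within $n^{-1/3}$ of its probability. This happens with probability $1-o(1)$. For typical $x$, choose a joint empirical distribution, realized by $x$ and some world in $\Sigma$, that is within $o(1)$ of the law of $(\xi,\zeta)$. Let $\Sigma_x\subseteq\Sigma$ contain all worlds that realize it with $x$. These worlds have $x\cdot\w=nf+o(n)$. Their number is a product of binomial coefficients, and the entropy of $\zeta$ given $\xi$ is at least its entropy given $u$. So, uniformly in typical $x$,
$$\log_2|\Sigma_x|\ge n\big(H(\E t)-R(t)\big)-o(n).$$

Impose on $\Sigma$ a list of $k=\max\{0,\lfloor n(H(\E t)-R(t)-\varepsilon)\rfloor\}$ independent, uniformly random parity checks. Worlds survive pairwise independently, each with probability $2^{-k}$. If $k>0$, Chebyshev's inequality shows that all of $\Sigma_x$ is eliminated with probability at most $2^k/|\Sigma_x|=o(1)$. If $k=0$, nothing is eliminated. The expected number of survivors is at most $2^{n(R(t)+\varepsilon)+o(n)}$. By Markov's inequality, some choice of checks gives a consistent $C$ with
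$$|C|\le2^{n(R(t)+\varepsilon)+o(n)},\qquad F_o(C)\ge nf-o(n).$$

To control the pessimists, we also need an upper bound on $F_o(C)$. While $F_o(C)>nf$ and $|C|>1$, choose a variable on which the models disagree, and fix it to the value that leaves $F_o$ larger. This adds at most $n$ parity checks. By \eqref{eq:union}, each step lowers $F_o$ by at most $\sqrt{2n\ln2}$, so the lower bound still holds when we stop. If we stop at a single world, then $F_o(C)=n\,\E\xi\,\E\zeta+O(1)\le nf+O(1)$, because $\xi$ and $\E[\zeta\mid u]$ are both nondecreasing in $u$. In every case, $F_o(C)=nf+o(n)$. All models of $C$ have the same coordinate sum, $n\E\zeta+O(1)$, so the affine condition gives
$$F_p(C)=\nu n\,\E\zeta+\tau F_o(C)+O(1)=n\E\psi^p(t)+o(n).$$

Finally, let $T=C\vee T'$. Since $|C|/|T'|\to0$, the expected-value bloc has utility $n\mu(1-2\E t')+o(n)$. Applying \eqref{eq:union} to the other two blocs shows that $U(T)/n$ is at least the objective value of $(t,t')$, less $o(1)$. \qed
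\end{proof}

For example, let half of the voters be optimists with uniformly random preferences in $\{-1,1\}^n$. Let the other half be expected-value voters with preference 1 on every issue. Conjunctions of literals earn at most $n/2$. To compute $V^*$, write $\E\psi^o(t)=1-2q_1$ and $\E t'=q_2$, so that the objective is $1-q_1-q_2$. Fano's inequality gives $R(t)\ge1-H(q_1)$, with equality when $t$ is $0$, $1/2$, $1$ with probabilities $q_1$, $1-2q_1$, $q_1$. Also $\E H(t')\le H(q_2)$, with equality for constant $t'$. The constraint becomes $H(q_1)+H(q_2)\ge1$, and concavity of $H$ gives
$$V^*=1-2q\approx0.78,\qquad\text{where $q<1/2$ and }H(q)=1/2.$$
Treating the expected-value voters as optimists would give $1$ instead, so the relaxation behind Theorem~\ref{thm:listed} does not extend to blocs.

\section{Conclusions}
\label{sec:conclusion}

Mixing the classes of voters gives a candidate a reason to use logic, since compound statements can beat all conjunctions of literals by an amount linear in the number of issues. In the settings we have studied, near-optimal statements are nevertheless short. Budgets reconcile optimists with pessimists, and quotas and parity checks let the candidate address optimists without disturbing the average.

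Several questions remain:
\begin{itemize}
\item What is the limiting optimum for three blocs without the affine condition? There we have proved only that $V^*$ is an upper bound.
\item Can the error $2\sqrt n$ of a single budget be reduced when opinions are spread smoothly over an interval?
\item How much is lost if every statement must be a clause of bounded width?
\item Do budgets remain nearly optimal when a rival candidate can respond?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{CNN} Charikar, M., Newman, A., Nikolov, A.: Tight hardness results for minimizing discrepancy. In: Proc. SODA (2011)

\bibitem{CT} Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

\bibitem{DP} Dean, W., Parikh, R.: The logic of campaigning. In: Logic and Its Applications (ICLA). Springer (2011)

\bibitem{Feige} Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM 45(4), 634--652 (1998)

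\bibitem{Frankel} Frankel, A.: Delegating multiple decisions. American Economic Journal: Microeconomics 8(4), 16--53 (2016)

\bibitem{Healy} Healy, A.: Randomness-efficient sampling within $\mathrm{NC}^1$. Computational Complexity 17, 3--37 (2008)

\bibitem{HLW} Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. 43(4), 439--561 (2006)

\bibitem{JS} Jackson, M.O., Sonnenschein, H.F.: Overcoming incentive constraints by linking decisions. Econometrica 75(1), 241--257 (2007)

\bibitem{Kleiner} Kleiner, A.: Optimal delegation in a multidimensional world. arXiv:2208.11835 (2022)

\bibitem{LT} Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)

\bibitem{McD} McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148--188. Cambridge University Press (1989)

\bibitem{Myerson} Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6(1), 58--73 (1981)

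\bibitem{Raghavan} Raghavan, P.: Probabilistic construction of deterministic algorithms: approximating packing integer programs. J. Comput. Syst. Sci. 37(2), 130--143 (1988)

\bibitem{SMG} Siler, C., Miles, L.H., Goldsmith, J.: The complexity of campaigning. arXiv:1706.06243 (2017)

\end{thebibliography}

\end{document}
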